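\documentclass[aps,superscriptaddress]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\SP}{\mathsf{SP}}
\newcommand{\DBP}{\mathsf{DBP}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Survey Propagation as Belief Propagation: a proof from one clause}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Braunstein and Zecchina proved that Survey Propagation (SP) for
$K$-SAT is Belief Propagation for a problem with three-valued
variables, and that the Bethe entropy of this problem is the
complexity computed by SP. We give a short proof of both statements,
for every finite formula and on the original dual graph. It rests on
one remark: a clause never forces one of its own literals to be
false. This solves the implicit equations relating the two kinds of
messages, and turns the sums of Belief Propagation into the
probabilities that define SP. The proof needs no intermediate model,
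no case-by-case evaluation of messages and no expanded form of the SP
equations.
\end{abstract}

\maketitle

\section{Introduction}

Message passing is a language shared by spin glass theory, error
correction and combinatorial optimization~\cite{MM}. Its basic
algorithm, Belief Propagation (BP) or sum-product~\cite{KFL},
estimates the marginals and the entropy of the uniform measure on the
solutions of a system of constraints. Survey Propagation
(SP)~\cite{MPZ,MZ,BMZ} was designed for random $K$-SAT formulas whose
solutions are expected to split into many clusters. It estimates
statistics of these clusters, including the logarithm of their number,
called the complexity. The vanishing of the complexity locates the
satisfiability threshold. This was proved for large $K$ in
ref.~\cite{DSS}, and the recent preprint~\cite{AV} treats every
$K\geq3$.

On a single finite formula the two algorithms are linked by an exact
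theorem. Following a suggestion of ref.~\cite{BMWZ}, Braunstein and
Zecchina~\cite{BZ} gave each variable a third value $*$, and imposed a
{\it local equilibrium condition} (LEC) under which this value is
taken precisely when no clause forces the variable. They then applied
BP to these constraints on a dual factor graph, and called the result
Dual BP (DBP). Their theorem has two parts.
{\it
\begin{itemize}
\item[{\bf (I)}] An explicit change of messages carries each iteration
of SP to an iteration of DBP, and the two algorithms assign the same
marginal to every variable.

\item[{\bf (II)}] At a fixed point of SP, the complexity equals the
Bethe entropy of the corresponding fixed point of DBP.
\end{itemize}
}

The proof in ref.~\cite{BZ} checks an identity among three
characteristic functions value by value, and compares the entropies
through the explicit SP formulas. Other proofs change the graphical
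model. Maneva, Mossel and Wainwright~\cite{MMW}, who independently
found a weighted generalization of {\bf (I)}, attach to each variable
the set of clauses that force it. Kroc, Sabharwal and
Selman~\cite{KSS} and Tu, Mao and Zhao~\cite{TMZ} place a pair of
messages on each edge. In each case one writes out BP for the new
model state by state, and verifies that a relation among the entries
of the messages is preserved and reduces BP to SP. The most economical
route known to us is that of M\'ezard and Montanari (ref.~\cite{MM},
Chapters 19 and 20; see also ref.~\cite{DSS}), whose configurations
are the fixed points of warning propagation. It gives SP and the
complexity for that model. To reach {\bf (I)} and {\bf (II)} from
there, one must still match its configurations with the LEC solutions,
and carry messages, marginals and entropy from one factor graph to the
other.

The purpose of this note is to dispense with these steps. We work
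directly on the dual graph, and solve the equations that define the
change of messages inside one clause. This gives one summation rule,
Eq.~(\ref{eq:rule}). Applied to all but one of the clauses around a
variable, the rule is the SP update. Applied to all of them, it gives
the SP marginal and the normalization needed for {\bf (II)}. The
formula may have arbitrary loops and clause lengths, the messages may
have zero entries, and no earlier result is assumed.

The theorem, the dual graph and the change of messages belong to
ref.~\cite{BZ}. The reading of SP in terms of intersections of random
sets comes from refs.~\cite{BMWZ,TMZ}. Our remark on false literals is
implicit in the known correspondence between LEC solutions and
warnings~\cite{KSS,DSS}, and our Eq.~(\ref{eq:clause}) takes the place
of what ref.~\cite{TMZ} calls the state-decoupling condition. What we
add is the direct derivation of the whole theorem from that remark.

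\section{K-SAT, warnings and local equilibrium}

Consider a formula with finitely many variables $\sigma_i=\pm1$ and
clauses $a$. We write $i\in a$, or $a\in i$, when $i$ occurs in $a$.
Clause $a$ contains $n_a\geq1$ distinct variables ($n_a=K$ in
$K$-SAT), and variable $i$ occurs in $n_i$ clauses. There are signs
$J_{a,i}$ such that $a$ is violated exactly when $\sigma_i=J_{a,i}$
for all $i\in a$. A statement in square brackets stands for its
indicator.

A {\it state} is a nonempty subset of $\{-1,1\}$: either a singleton,
written $\pm1$, or the joker $*=\{-1,1\}$. The empty set represents a
contradiction, and an intersection of no sets is $*$. In a tuple
$t=(t^{(j)})_{j\in a}$ of subsets, call the entry $t^{(j)}$ {\it
false} if it does not contain the satisfying value $-J_{a,j}$. The
{\it warning} from $a$ to $i$ is the set of values that the clause
leaves to $i$:
\begin{equation}
u_{a\to i}(t)=
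\begin{cases}
-J_{a,i} & \text{if $t^{(j)}$ is false for every $j\in a\setminus i$,}\\
* & \text{otherwise.}
\end{cases}
\label{eq:warning}
\end{equation}
The LEC problem asks for states $s_i$ such that
$s_i=\bigcap_{a\in i}u_{a\to i}\big((s_j)_{j\in a}\big)$ for every
$i$. Its solutions are now usually called covers.

The dual graph has a variable node for each clause $a$, carrying a
tuple of states $t_a=(t_a^{(j)})_{j\in a}$. It has a function node for
each $i$, which acts on $T_i=\{t_a\}_{a\in i}$ and requires the copies
of $i$ to share a state that obeys the LEC:
\begin{equation}
\chi_i(T_i)=\sum_{s}\Big[s=\bigcap_{a\in i}u_{a\to i}(t_a)\Big]
\prod_{a\in i}\big[t_a^{(i)}=s\big].
\label{eq:chi}
\end{equation}
At most one $s$ contributes, and we call it $s_i$. Here and below,
sums over $s$ or $t$ run over states or tuples of states, so that
empty sets are excluded. Appendix~\ref{app:dictionary} shows that our
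definitions are those of ref.~\cite{BZ} written in set notation.

\section{SP iterations as BP iterations on the dual graph}

Each algorithm keeps a probability distribution for every pair
$i\in a$. For DBP it is a distribution $Q_{a\to i}$ on tuples $t_a$,
and for SP it is a distribution $P_{i\to a}$ on states, the {\it
survey}. A prime marks the result of one iteration.

\medskip
\noindent{\bf DBP equations.} The map $Q'=\DBP(Q)$ is the sum-product
rule for the constraints $\chi_i$:
\begin{equation}
m_{i\to a}(t_a)=\sum_{\{t_b\}_{b\in i\setminus a}}\chi_i(T_i)
\prod_{b\in i\setminus a}Q_{b\to i}(t_b),
\qquad
Q'_{a\to i}(t_a)\propto\prod_{j\in a\setminus i}m_{j\to a}(t_a).
\label{eq:dbp}
\end{equation}
Its beliefs are the probability distributions
\begin{equation}
\mu_i(T_i)\propto\chi_i(T_i)\prod_{a\in i}Q_{a\to i}(t_a),
\qquad
\mu_a(t_a)\propto\prod_{j\in a}m_{j\to a}(t_a).
\label{eq:beliefs}
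\end{equation}

\medskip
\noindent{\bf SP equations.} Draw a state $h_{j\to a}$ with law
$P_{j\to a}$, independently for all pairs $j\in a$. Let $U_{a\to i}$
be the warning~(\ref{eq:warning}) produced by
$(h_{j\to a})_{j\in a\setminus i}$, and put
\begin{equation}
H_{i\to a}=\bigcap_{b\in i\setminus a}U_{b\to i},\qquad
H_i=\bigcap_{b\in i}U_{b\to i},\qquad
x_{i\to a}=\Pr(H_{i\to a}\neq\emptyset),\qquad
w_i=\Pr(H_i\neq\emptyset).
\end{equation}
The map $P'=\SP(P)$ and the SP marginals are obtained by conditioning
on the absence of a contradiction:
\begin{equation}
P'_{i\to a}(s)=\frac{\Pr(H_{i\to a}=s)}{x_{i\to a}},\qquad
P^{sp}_i(s)=\frac{\Pr(H_i=s)}{w_i}.
\label{eq:sp}
\end{equation}
They are defined when the denominators are positive. For
$s=J_{a,i},-J_{a,i},*$ the first numerator is respectively
$\Pi^u_{i\to a},\Pi^s_{i\to a},\Pi^0_{i\to a}$ in the notation of
ref.~\cite{BMZ}.

\medskip
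\noindent{\bf Change of messages.} The map $Q=\TT(P)$, which is the
$\tau$ transformation of ref.~\cite{BZ}, is given by
$Q_{a\to i}\propto\tau_{a\to i}$, where
\begin{equation}
\tau_{a\to i}(t)=\prod_{j\in a\setminus i}f_{j\to a}(t),\qquad
f_{j\to a}(t)=\Pr\big(t^{(j)}=h_{j\to a}\cap u_{a\to j}(t)\big).
\label{eq:tau}
\end{equation}
When $t^{(i)}=*$ the other variables all receive the warning $*$, so
that
\begin{equation}
\tau_{a\to i}(t)=\prod_{j\in a\setminus i}P_{j\to a}(t^{(j)})
\qquad\text{if }t^{(i)}=*.
\label{eq:slice}
\end{equation}
Thus $\tau_{a\to i}$ has total mass at least one and can always be
normalized. The normalization affects neither $Q'$ nor the beliefs,
and we shall insert $\tau$ itself for $Q$ in Eqs.~(\ref{eq:dbp})
and~(\ref{eq:beliefs}).

\medskip
A warning never makes an entry false, and warnings depend only on
which entries are false. Hence whatever the state of $i$ causes inside
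a clause, it cannot alter the warning that comes back to $i$. The
precise statement, proved in Appendix~\ref{app:clause}, is the
following.

\medskip
\noindent{\bf Clause identity.} {\it For all states $s\subseteq v$,}
\begin{equation}
\sum_{t}\big[t^{(i)}=s\big]\,\big[u_{a\to i}(t)=v\big]\,
\tau_{a\to i}(t)=\Pr(U_{a\to i}=v).
\label{eq:clause}
\end{equation}

It follows that for any set $B$ of clauses containing $i$, any state
$s$ and any set $r\subseteq\{-1,1\}$,
\begin{equation}
\sum_{\{t_b\}_{b\in B}}
\Big[s=r\cap\bigcap_{b\in B}u_{b\to i}(t_b)\Big]
\prod_{b\in B}\big[t_b^{(i)}=s\big]\,\tau_{b\to i}(t_b)
=\Pr\Big(s=r\cap\bigcap_{b\in B}U_{b\to i}\Big).
\label{eq:rule}
\end{equation}
Indeed, group the terms by the values $v_b=u_{b\to i}(t_b)$. The first
bracket retains only groups in which every $v_b$ contains $s$. By
Eq.~(\ref{eq:clause}) such a group has weight
$\prod_b\Pr(U_{b\to i}=v_b)$, and the $U_{b\to i}$, $b\in B$, are
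independent.

Statement {\bf (I)} consists of two instances of this rule. First take
$B=i\setminus a$, $s=t_a^{(i)}$ and $r=u_{a\to i}(t_a)$. The left side
of Eq.~(\ref{eq:rule}) is then $m_{i\to a}(t_a)$, so
\begin{equation}
m_{i\to a}(t_a)
=\Pr\big(t_a^{(i)}=H_{i\to a}\cap u_{a\to i}(t_a)\big)
=x_{i\to a}\,f'_{i\to a}(t_a),
\label{eq:message}
\end{equation}
where $f'$ is formed from $P'=\SP(P)$. The last equality holds because
the event implies $H_{i\to a}\neq\emptyset$. Multiplying these
messages gives $Q'_{a\to i}\propto\prod_{j\in a\setminus i}f'_{j\to a}$,
that is,
\begin{equation}
\DBP\circ\TT=\TT\circ\SP ,
\qquad\text{and so}\qquad
\DBP^{k}\circ\TT=\TT\circ\SP^{k},
\label{eq:equiv}
\end{equation}
for as long as the SP iteration is defined.

Next let $B$ consist of all the clauses containing $i$, and take
$r=*$. The rule says that $\chi_i\prod_{a\in i}\tau_{a\to i}$ gives
weight $\Pr(H_i=s)$ to the event $s_i=s$. Its total weight is
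therefore $w_i$, and for $w_i>0$ we get
\begin{equation}
\mu_i(T_i)=\frac{\chi_i(T_i)}{w_i}\prod_{a\in i}\tau_{a\to i}(t_a),
\qquad
\mu_i(s_i=s)=P^{sp}_i(s).
\label{eq:marginal}
\end{equation}
So the marginals agree at every iteration, which proves {\bf (I)}.

The two iterations also converge together, provided no clause has
length one. In that case Eq.~(\ref{eq:slice}) recovers every survey
from $\TT(P)$, by conditioning on $t^{(i)}=*$. So $\TT$ is a
continuous injection of a compact space, hence a homeomorphism onto a
closed set. By Eq.~(\ref{eq:equiv}), an SP orbit converges if and only
if the corresponding DBP orbit does, and $P$ is a fixed point if and
only if $\TT(P)$ is. If some $x_{i\to a}$ vanishes, so does
$m_{i\to a}$, and both iterations stop at the same step.

\section{Bethe entropy and complexity}

Let $P$ be a fixed point of SP with all $w_i>0$, as is needed for the
marginals and the complexity to be defined. The Bethe entropy of the
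DBP fixed point $\TT(P)$ is
\begin{equation}
S=\sum_i\Ent(\mu_i)-\sum_a(n_a-1)\Ent(\mu_a),
\label{eq:S}
\end{equation}
where $\Ent(\mu)=-\sum\mu\log\mu$. With
$y_{i\to a}=\Pr(H_{i\to a}=J_{a,i})$, the complexity is defined
as~\cite{BMZ,BZ}
\begin{equation}
\Sigma=\sum_i(1-n_i)\log w_i
+\sum_a\log\Big(\prod_{i\in a}x_{i\to a}-\prod_{i\in a}y_{i\to a}\Big).
\label{eq:Sigma}
\end{equation}

Put $c_a=1-\prod_{j\in a}P_{j\to a}(J_{a,j})$, and note that
$y_{i\to a}=x_{i\to a}P_{i\to a}(J_{a,i})$ at a fixed point. The
warning $U_{a\to i}$ turns a nonempty $H_{i\to a}$ into an empty $H_i$
exactly when $H_{i\to a}=J_{a,i}$ and $U_{a\to i}=-J_{a,i}$. By
independence,
\begin{equation}
w_i=x_{i\to a}-y_{i\to a}\prod_{j\in a\setminus i}P_{j\to a}(J_{a,j})
=x_{i\to a}\,c_a .
\label{eq:wxc}
\end{equation}
In particular $c_a>0$. The argument of the last logarithm in
Eq.~(\ref{eq:Sigma}) is
$c_a\prod_{i\in a}x_{i\to a}=c_a^{1-n_a}\prod_{i\in a}w_i$, whence
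\begin{equation}
\Sigma=\sum_i\log w_i-\sum_a(n_a-1)\log c_a .
\label{eq:Sigma2}
\end{equation}

We saw in Eq.~(\ref{eq:marginal}) that $w_i$ normalizes $\mu_i$, and
$c_a$ does the same for $\mu_a$. Indeed $f'=f$ at a fixed point, so
Eqs.~(\ref{eq:message}), (\ref{eq:marginal}) and~(\ref{eq:wxc}) give,
for every $i\in a$,
\begin{equation}
\sum_{\{t_b\}_{b\in i\setminus a}}\mu_i(T_i)
=\frac{\tau_{a\to i}(t_a)\,m_{i\to a}(t_a)}{w_i}
=\frac{1}{c_a}\prod_{j\in a}f_{j\to a}(t_a)=\mu_a(t_a).
\label{eq:mua}
\end{equation}
In the last step both sides are probability distributions proportional
to $\prod_{j\in a}m_{j\to a}$. (Thus $P_i^{sp}$ can also be read from
$\mu_a$, for any $a\in i$.) When these beliefs are inserted in
Eq.~(\ref{eq:S}), the terms containing $f$ cancel and the
normalizations leave the right side of Eq.~(\ref{eq:Sigma2}); see
Appendix~\ref{app:entropy}. Hence $S=\Sigma$, which is {\bf (II)}.

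\section{Discussion and conclusions}

Both parts of the theorem come from the fact that the state of a
variable has no effect on the warning that a clause returns to it.
This also shows where the argument stops. On an edge $\{i,j\}$ of a
3-coloring problem, let $i$ have the state $\{1\}$ and let $j$ be
allowed the colors $\{1,2\}$. The constraint reduces $j$ to $\{2\}$,
which in turn forbids color $2$ at $i$, although $\{1,2\}$ forbade
nothing. The clause identity therefore fails, in keeping with the
negative result on coloring in ref.~\cite{TMZ}.

For clauses, the free set $r$ in Eq.~(\ref{eq:rule}) accommodates the
weights of ref.~\cite{MMW}. Fix $\rho\in[0,1]$, add a further state
$g$ to the intersection in Eq.~(\ref{eq:chi}), and sum over $g$ with
weights $\omega(*)=\rho$ and $\omega(\pm1)=1-\rho$. A forced variable
then has weight $1$, a joker has weight $\rho$, and an unforced $\pm1$
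has weight $1-\rho$. Using Eq.~(\ref{eq:rule}) with $r\cap g$ in place
of $r$, we obtain Eq.~(\ref{eq:equiv}) for the update
$P'_{i\to a}(s)\propto\sum_g\omega(g)\Pr(g\cap H_{i\to a}=s)$. This is
SP$(\rho)$ in the form given in ref.~\cite{TMZ}.

As in ref.~\cite{BZ}, the theorem concerns DBP started in the image of
$\TT$. It is an identity between two algorithms. The accuracy of the
Bethe approximation, and the extent to which covers describe clusters,
are separate questions.

\appendix

\section{Proof of the clause identity}
\label{app:clause}

Let $h$ be the random tuple with $h^{(i)}=s$ and $h^{(j)}=h_{j\to a}$
for $j\in a\setminus i$. By independence,
$[t^{(i)}=s]\,\tau_{a\to i}(t)$ is the probability that $t$ solves the
system
\begin{equation}
t^{(i)}=s,\qquad
t^{(j)}=h^{(j)}\cap u_{a\to j}(t)\quad(j\in a\setminus i).
\label{eq:system}
\end{equation}
Define a tuple of sets $\hat h$ by $\hat h^{(i)}=s$ and
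$\hat h^{(j)}=h^{(j)}\cap u_{a\to j}(h)$ for $j\in a\setminus i$.
Every warning to $j$ contains $-J_{a,j}$, so intersecting with it does
not change whether an entry is false. Therefore $\hat h$, and likewise
any solution of Eq.~(\ref{eq:system}), has the same false entries as
$h$, and hence the same warnings. It follows that $\hat h$ is the one
and only solution, and that $u_{a\to i}(\hat h)=U_{a\to i}$.

The left side of Eq.~(\ref{eq:clause}) is thus the probability that
$U_{a\to i}=v$ and $\hat h$ has no empty entry. An empty entry
requires all entries of $h$ to be false. Then $s=J_{a,i}$ and
$U_{a\to i}=-J_{a,i}$, which is incompatible with
$U_{a\to i}=v\supseteq s$. So the second condition can be dropped, and
Eq.~(\ref{eq:clause}) follows.

\section{Evaluation of the entropy}
\label{app:entropy}

This cancellation is the usual one for Bethe entropies, and it is also
used in ref.~\cite{BZ}. Let $\ell_{j\to a}$ be the mean of
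$\log f_{j\to a}$ under $\mu_a$. By Eq.~(\ref{eq:mua}) it is finite,
and it is also the mean under $\mu_i$ for every $i\in a$. Since
$\chi_i=1$ on the support of $\mu_i$, Eqs.~(\ref{eq:marginal})
and~(\ref{eq:mua}) give
\begin{equation}
\Ent(\mu_i)=\log w_i-\sum_{a\in i}\sum_{j\in a\setminus i}\ell_{j\to a},
\qquad
\Ent(\mu_a)=\log c_a-\sum_{j\in a}\ell_{j\to a}.
\end{equation}
In $\sum_i\Ent(\mu_i)$ each $\ell_{j\to a}$ occurs $n_a-1$ times, once
for every $i\in a\setminus j$. It therefore drops out of
Eq.~(\ref{eq:S}), leaving $S=\sum_i\log w_i-\sum_a(n_a-1)\log c_a$.

\section{Characteristic functions}
\label{app:dictionary}

This appendix only translates notation. Ref.~\cite{BZ} works with
$C_a^{i,\sigma}(t)$, the value of
$1-\prod_{j\in a}\delta(J_{a,j},t^{(j)})$ after the entry $t^{(i)}$ is
replaced by $\sigma=\pm1$. This is $[\sigma\in u_{a\to i}(t)]$, so a
product of such factors over clauses indicates that $\sigma$ lies in
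the intersection of their warnings. For a state $s$ and any
$Y\subseteq\{-1,1\}$,
\begin{equation}
[s=Y]=\delta_{s,*}\,[-1\in Y]\,[1\in Y]
+\sum_{\sigma=\pm1}\delta_{s,\sigma}\,[\sigma\in Y]\,
\big(1-[-\sigma\in Y]\big).
\end{equation}
With $Y=\bigcap_{b\in i}u_{b\to i}$ the right side is the constraint
$V_i$ of ref.~\cite{BZ}, so Eq.~(\ref{eq:chi}) is its $\chi_i^{dbp}$.
With $Y=\bigcap_{b\in i\setminus a}u_{b\to i}$ it is
$\chi^{sp}_{i\to a}$, whose average gives Eq.~(\ref{eq:sp}). With
$s=t^{(j)}$ and $Y=h_{j\to a}\cap u_{a\to j}(t)$ it is
$\chi^{\tau}_{j\to a}$, whose average is $f_{j\to a}(t)$. The value
$0$ of a local field corresponds to $*$.

\end{document}
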